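# Efficient estimation of the nonlinearity in generalized KPZ equations using high-frequency observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the generalized KPZ equation $\partial_tu=\frac12\partial_y^2u+\frac12g(u)(\partial_yu)^2+f(u)+\sigma(u)\dot W$ on the circle, with smooth coefficients, $\sigma>0$ and an initial value of Brownian regularity. A non-exploding solution is observed on a fixed time interval at $n$ equidistant times and $m=O(n^\alpha)$ well separated points, where $\alpha<1/2$. A single point is allowed. For known $\sigma$ and $g$ in any finite-dimensional affine family, we prove local asymptotic mixed normality at rate $\sqrt m\,n^{1/4}$. The Fisher information is an occupation integral of the solution times a universal constant, which we express as an explicit double integral. When the information is invertible, a least squares estimator built from cubic forms of time increments attains the efficiency bound. It still does so if $f$, the diffusivity and a constant factor in $\sigma$ are unknown. For the KPZ equation itself we obtain local asymptotic normality and the exact efficiency bound for the coupling constant.

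*Keywords:* high-frequency data, singular SPDE, KPZ equation, local asymptotic mixed normality, bispectrum

*MSC:* 62M05, 62F12, 60H15

## 1 Introduction

### 1.1 Overview

Bibinger and Trabs (2020) observe a linear parabolic SPDE over a fixed time interval, at high frequency in time and at comparatively few points in space. They show that realized volatility estimates the noise level, while the reaction coefficient cannot be identified. Their field is Gaussian, so inference rests on covariances. They also cite Hairer's (2013) solution of the KPZ equation as an instance of probability running ahead of statistics. We determine exactly how much their sampling scheme reveals about the singular term of such an equation.

Our model is the generalized KPZ equation
$$
\partial_tu=\tfrac12\partial_y^2u+\tfrac12g(u)(\partial_yu)^2+f(u)+\sigma(u)\dot W,\qquad (t,y)\in[0,T]\times\mathbb T, \tag{1}
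$$
where $\mathbb T=\mathbb R/\mathbb Z$ and $\dot W$ is space-time white noise. The solution is recorded at times $i\Delta$, $\Delta=T/n$, by $m$ sensors.

As in the linear case, squared increments determine $\sigma$, and Girsanov's theorem rules out consistent estimation of $f$. The coefficient $g$ lies between these two. It belongs to the drift and does not enter the limit of realized volatility. However, $(\partial_yu)^2$ is not a function, so Girsanov's theorem does not apply. We shall see that $g$ leaves a skewness of order $\Delta^{1/4}$ in the increments.

Our main theorem says that third moments contain asymptotically all the information about $g$. Put $r_n=\sqrt m\,\Delta^{-1/4}$ and let $\mu$ be the limiting distribution of the sensors. Under Assumptions 2.1 and 2.2, the laws $\mathbb P^n_g$ of the data satisfy, for every smooth $\eta$,
$$
\log\frac{d\mathbb P^n_{g+\eta/r_n}}{d\mathbb P^n_g}\ \xrightarrow{\ d\ }\ \sqrt{\mathcal I\Gamma}\,\mathsf N-\tfrac12\mathcal I\Gamma,\qquad \Gamma=\int_0^T\!\!\int(\sigma\eta)^2(u_t(y))\,\mu(dy)\,dt .
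$$
Here $\mathsf N$ is standard normal and independent of $u$, and $\mathcal I$ is the constant in (4).

### 1.2 Literature

Estimators based on power variations of discretely observed SPDEs were studied by Pospíšil and Tribe (2007), Bibinger and Trabs (2020), Cialenco and Huang (2020) and Chong (2020). Hildebrandt and Trabs (2021) derive lower bounds in the Gaussian model. Hildebrandt and Trabs (2023) treat reaction-diffusion equations, where estimating the reaction term requires $T\to\infty$.

For rough Burgers-type equations, Chony Acosta, Olivera and Tudor (2026) estimate the diffusivity from variations of the solution. Das (2024) shows that time increments of the KPZ equation behave locally like those of a fractional Brownian motion. In these fixed-horizon results the nonlinear drift is a remainder term. Krajenbrink and Le Doussal (2017) compute the short-time third cumulant of one increment of the stationary KPZ equation. We know of no published likelihood expansion for a discretely observed singular SPDE.

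Several of our tools come from elsewhere. Representing a score by Malliavin's integration by parts is Gobet's (2001) method for diffusions. Compensating a perturbation of an SPDE by a control acting on the noise is central to Hairer and Mattingly (2006). The local expansion in Section 5.3 has the form used by Hairer and Pardoux (2015). Higher order differences follow Istas and Lang (1997). In cosmology, the optimality of bispectrum-weighted cubic statistics for weakly non-Gaussian fields has been argued perturbatively; see Babich (2005).

### 1.3 Methodology

The data are neither Gaussian nor Markovian, and no formula for their density is available. We obtain the score in three steps.

1. We construct an adapted perturbation of the noise which, to first order, has exactly the same effect at the sampling points as a perturbation of $g$. It is a feedback control whose strength is the inverse squared parabolic distance to the next sampling point. The score is the conditional expectation of its Itô integral.
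2. We show that this integral is asymptotically a weighted sum of local variables in the third Wiener chaos.
3. We split each such variable into two parts. The first is close to a cubic form of the observed increments. The second involves a direction of the noise that the sensors do not see in the linear equation. A second feedback control corrects this direction so that they do not see it in the nonlinear equation either.

### 1.4 Applications

1. *Interface growth.* For $g\equiv\theta$, $\sigma\equiv1$ and constant $f$, (1) is the equation of Kardar, Parisi and Zhang (1986). The information $T\mathcal I$ is deterministic, and the optimal limit law of $r_n(\hat\theta-\theta)$ is $\mathcal N(0,(T\mathcal I)^{-1})$.
2. *Uncalibrated sensors.* Suppose that a sensor reports $u=\Phi^{-1}(V)$, where $V$ solves a heat equation with multiplicative noise. Then $u$ solves (1) with $g=\Phi''/\Phi'$. Realized volatility confounds $\Phi$ with the noise coefficient of $V$. Theorem 3.1 separates them and determines $\Phi$, up to an affine map, on the range visited by one sensor.
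3. *Specification tests.* Semilinear models, such as cable equations, postulate $g=0$ on the scale of measurement. Theorem 3.1 provides tests of this hypothesis on a fixed time interval.

### 1.5 Outline & contribution

Section 2 describes the model and the constant $\mathcal I$. Section 3 gives a stable central limit theorem for cubic statistics and constructs the estimator. Section 4 contains the main theorem and the extension to unknown diffusivity and noise level. The proofs are in Section 5.

We do not treat $m$ of order $\sqrt n$ or larger. The exactly efficient estimator uses a slowly growing window length, for which we give no explicit growth rate. With a fixed window the estimator is explicit, and its efficiency can be made arbitrarily close to one.

## 2 Probabilistic structure and statistical model

Let $p_t$ and $P_t$ be the heat kernel and the semigroup of $\frac12\partial_y^2$ on $\mathbb T$. We use the Cole–Hopf notion of solution; see Bertini and Giacomin (1997) for the KPZ equation and Bruned et al. (2022) for the general theory. Put $\Phi(x)=\int_0^x\exp(\int_0^wg)\,dw$. We call $u$ a solution of (1) if $V=\Phi(u)$ satisfies the Itô equation
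$$
V_t=P_tV_0+\int_0^tP_{t-s}\big[\Phi'(u_s)\big(f(u_s)\,ds+\sigma(u_s)\,dW_s\big)\big]. \tag{2}
$$
Formally, (2) follows from (1) by the chain rule. For smooth coefficients there is a unique continuous solution until $u$ leaves every compact set. The filtration $(\mathcal F_t)$ is generated by $u_0$ and $W$, and $\|\cdot\|_p$ is the norm of $L^p(\Omega)$.

**Assumption 2.1 (Observations).** We observe $u_{ij}=u(z_{ij})$ at $z_{ij}=(t_i,y_j)$, where $t_i=i\Delta$, $0\le i\le n$, $1\le j\le m$, and $T=n\Delta$ is fixed. We have $m=O(n^\alpha)$ for some $\alpha\in[0,1/2)$. Distinct sensors are at distance at least $c/m$ for some $c>0$, and $m^{-1}\sum_j\delta_{y_j}\to\mu$ weakly.

**Assumption 2.2 (Model).** The functions $g,f,\sigma$ are $C^\infty$ and $\sigma>0$. The initial value is continuous and independent of $W$, and its law does not depend on $g$. For every $p$ we have $\|u_0(0)\|_p<\infty$ and $\|u_0(x)-u_0(y)\|_p\le C_p|x-y|^{1/2}$. For the true coefficients, the solution almost surely does not explode on $[0,T]$.

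For the KPZ equation, non-explosion is the strict positivity of the multiplicative heat equation (Mueller, 1991). If a solution explodes for some other parameter value, a cemetery symbol is recorded.

At small scales the solution resembles a linear equation on the line. Let $\mathsf W$ be white noise on $\mathbb R^2$, let $\mathsf p_t$ be the heat kernel on $\mathbb R$, and put
$$
G_{(t,x)}(s,y)=\mathsf p_{t-s}(x-y)1_{\{s<t\}},\qquad \mathsf X(z)-\mathsf X(z')=\mathsf W(G_z-G_{z'}).
$$
In space, $\mathsf X$ has standard Brownian increments. In time it has the increments of a fractional Brownian motion with variance $\sqrt{2|t|/\pi}$.

Fix an integer $\nu\ge2+6/(1-2\alpha)$, and let $\nabla x_a=x_{a+1}-x_a$. For $a\in\mathbb Z$ define
$$
o_a=\nabla^\nu G_{(a,0)},\qquad \mathsf Y_a=\mathsf W(o_a),\qquad \varrho_{a-b}=\mathbb E[\mathsf Y_a\mathsf Y_b],
$$
$$
e_a(s,y)=\int_{\mathbb R^2}G_{(s,y)}\,o_a=-\tfrac12\nabla^\nu\!\int_0^{|a-s|}\mathsf p_w(y)\,dw .
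$$
A *cubic form of length $K$* is a polynomial
$$
F(x_0,\dots,x_K)=\sum_{a,b,c=0}^Kw_{abc}\,(x_ax_bx_c-3\varrho_{a-b}x_c)
$$
with real symmetric coefficients. The variable $M_F=F(\mathsf Y_0,\dots,\mathsf Y_K)$ lies in the third chaos of $\mathsf W$. Let $\tau_l$ shift the noise by $l$ time units, and set
$$
[M,M']=\sum_{l\in\mathbb Z}\mathbb E[M\,\tau_lM'],\qquad \ell(F)=3\sum_{a,b,c}w_{abc}\int_{\mathbb R^2}o_c\,\partial_ye_a\,\partial_ye_b . \tag{3}
$$
We write $[M]=[M,M]^{1/2}$ and $[F,F']=[M_F,M_{F'}]$. The quantity $[F]^2$ will be an asymptotic variance, and $\ell(F)$ will measure the response of $F$ to the nonlinearity.

For $\omega_1+\omega_2+\omega_3=0$, let $x$ be the sum of the two smaller numbers $|\omega_l|^{1/2}$ divided by the largest one. Define
$$
\mathfrak b_0(\omega_1,\omega_2)=\frac{x(x-1)}{4(x+1)\,\omega_1\omega_2\omega_3},\qquad \mathfrak b(\omega)=\sum_{l\in\mathbb Z^2}\mathfrak b_0(\omega+2\pi l),\qquad \mathfrak s(\omega_1)=\frac12\sum_{l\in\mathbb Z}|\omega_1+2\pi l|^{-3/2}.
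$$

**Proposition 2.3.** The smallest constant $\mathcal I$ such that $\ell(F)^2\le\mathcal I\,[F]^2$ for all cubic forms is
$$
\mathcal I=\frac1{24\pi^2}\int_{[-\pi,\pi]^2}\frac{\mathfrak b(\omega_1,\omega_2)^2}{\mathfrak s(\omega_1)\,\mathfrak s(\omega_2)\,\mathfrak s(\omega_1+\omega_2)}\,d\omega_1d\omega_2\ \in(0,\infty). \tag{4}
$$
In particular, it does not depend on $\nu$.

Let $F_K$ be a cubic form of length $K$ with $[F_K,F]=\ell(F)$ for all $F$ of length $K$. This is a finite linear system, and it is solvable by Proposition 2.3. In the completion with respect to $[\,\cdot\,]$, the forms $F_K$ are projections of the Riesz representative $F_*$ of $\ell$. Hence
$$
[F_K-F_*]\to0,\qquad \mathcal I_K:=\ell(F_K)=[F_K]^2\uparrow\mathcal I .
$$

## 3 Estimation of the nonlinearity

Suppose first that $\sigma$ is known. Let $L(x)=\int_0^x1/\sigma$. With differences taken in $i$, put
$$
Y_{ij}=\Delta^{-1/4}\nabla^\nu L(u_{ij}),\qquad F_{ij}=F(Y_{ij},\dots,Y_{i+K,j}).
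$$
Sums over $i,j$ run over all indices for which $F_{ij}$ is observed. For a smooth weight $\psi$ define
$$
T_n(\psi,F)=\sqrt{\frac\Delta m}\sum_{i,j}\psi(u_{ij})\Big(F_{ij}-\Delta^{1/4}\ell(F)\,(g\sigma+\sigma')(u_{ij})\Big).
$$

**Theorem 3.1.** Under Assumptions 2.1 and 2.2, for every smooth $\psi$ and every cubic form $F$,
$$
T_n(\psi,F)\longrightarrow[F]\Big(\int_0^T\!\!\int\psi^2(u_t(y))\,\mu(dy)\,dt\Big)^{1/2}\mathsf N
$$
stably in law, where $\mathsf N$ is standard normal and independent of $\mathcal F_T$.

In particular, if $\ell(F)\ne0$, then $\Delta^{3/4}(m\ell(F))^{-1}\sum_{i,j}\psi(u_{ij})F_{ij}$ is consistent for $\iint\psi(u)(g\sigma+\sigma')(u)\,d\mu\,dt$. Since $\psi$ is arbitrary, one sensor determines $g$ on the range that it visits.

Now let $g=g_\theta=g_0+\theta^\top\eta$, where $\theta\in\mathbb R^d$ and the functions $g_0$ and $\eta=(\eta_1,\dots,\eta_d)^\top$ are smooth and known. Put
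$$
\Gamma_n=\frac\Delta m\sum_{i,j}(\sigma^2\eta\eta^\top)(u_{ij}),\qquad \Gamma=\int_0^T\!\!\int(\sigma^2\eta\eta^\top)(u_t(y))\,\mu(dy)\,dt .
$$
Continuity of $u$ gives $\Gamma_n\to\Gamma$. For $\ell(F)\neq0$, define the least squares estimator
$$
\hat\theta_n(F)=\arg\min_\theta\sum_{i,j}\Big(F_{ij}-\Delta^{1/4}\ell(F)(g_\theta\sigma+\sigma')(u_{ij})\Big)^2 . \tag{5}
$$
It does not involve $f$. Whenever $\Gamma_n$ is invertible,
$$
r_n(\hat\theta_n(F)-\theta)=\ell(F)^{-1}\Gamma_n^{-1}T_n(\sigma\eta,F). \tag{6}
$$
Theorem 3.1 and linearity in $\psi$ give the following.

**Corollary 3.2.** Under Assumptions 2.1 and 2.2, if $\Gamma$ is almost surely invertible, then $r_n(\hat\theta_n(F)-\theta)$ converges stably to a centred mixed normal law with covariance $[F]^2\ell(F)^{-2}\Gamma^{-1}$. For $F=F_K$ with $\mathcal I_K>0$, this covariance is $(\mathcal I_K\Gamma)^{-1}$.

## 4 Efficiency, and estimation with unknown diffusivity and noise level

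Let $\mathbb P^n_\theta$ be the law of the data when $g=g_\theta$.

**Theorem 4.1.** There is a sequence $K_n\to\infty$, depending only on the sensor positions and on $\nu$, with the following property. Let Assumptions 2.1 and 2.2 hold at $\theta$, and put $\Lambda_n=T_n(\sigma\eta,F_{K_n})$. Then, for every $v\in\mathbb R^d$,
$$
\log\frac{d\mathbb P^n_{\theta+v/r_n}}{d\mathbb P^n_\theta}=v^\top\Lambda_n-\tfrac12\,\mathcal I\,v^\top\Gamma_nv+o_{\mathbb P^n_\theta}(1).
$$
Moreover, $(\Lambda_n,\Gamma_n)\to((\mathcal I\Gamma)^{1/2}\mathsf N,\Gamma)$ stably, where $\mathsf N$ is an independent standard normal vector. If $\Gamma$ is almost surely invertible, then
$$
r_n\big(\hat\theta_n(F_{K_n})-\theta\big)=(\mathcal I\Gamma_n)^{-1}\Lambda_n+o_{\mathbb P^n_\theta}(1).
$$

The likelihood ratio refers to the absolutely continuous part. For invertible $\Gamma$, the convolution theorem of Jeganathan (1982) applies. It states that the limit law of any regular estimator is, given $\Gamma$, the convolution of $\mathcal N(0,(\mathcal I\Gamma)^{-1})$ with some other law. By the last display, $\hat\theta_n(F_{K_n})$ is regular and attains this bound.

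Changing $f$ by a locally uniform $o(1)$ changes the law of the data by $o(1)$ in total variation, by Girsanov's theorem. Hence the theorem is unaffected by a renormalization convention that adds to the drift a smooth function of $(u,\theta)$.

Finally, consider
$$
\partial_tu=\tfrac\vartheta2\big(\partial_y^2u+g_\theta(u)(\partial_yu)^2\big)+f(u)+\sigma_0\,\sigma(u)\dot W, \tag{7}
$$
where $\vartheta>0$, $\sigma_0>0$ and $f$ are unknown. A time change turns (7) into (1), with mesh $\vartheta\Delta$ and volatility $\sigma_0\vartheta^{-1/2}\sigma$. The information at rate $r_n$ therefore becomes $\sigma_0^2\vartheta^{-1/2}\mathcal I\Gamma$. The factor $\sigma_0^2\vartheta^{-1/2}$ corresponds to the normalized volatility of Bibinger and Trabs.

After this time change, the estimator (5) depends on $(\vartheta,\sigma_0)$ only through $s_n=\sigma_0(\Delta/\vartheta)^{1/4}$. We estimate $s_n^2$ by a realized volatility: $\hat s_n^2$ is the average of the numbers $(\nabla^\nu L(u_{ij}))^2/\varrho_0$. Let $\tilde\theta_n$ be given by (5) with $F=F_{K_n}$ and with $\Delta^{1/4}$ replaced by $\hat s_n$, both in (5) and in $Y_{ij}$.

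**Theorem 4.2.** In model (7), let Assumptions 2.1 and 2.2 hold and let $\Gamma$ be almost surely invertible. Then $r_n(\tilde\theta_n-\theta)$ converges stably to a centred mixed normal law with covariance $(\sigma_0^2\vartheta^{-1/2}\mathcal I\Gamma)^{-1}$. The estimator differs by $o_{\mathbb P}(1/r_n)$ from the efficient estimator for known $\vartheta$, $\sigma_0$ and $f$.

## 5 Proofs

### 5.1 Proof of Proposition 2.3

Take Fourier transforms in time with kernel $e^{\mathrm i\omega s}$. Put $q=\sqrt{2\mathrm i\omega}$ with $\operatorname{Re}q>0$, and $d_a(\omega)=e^{\mathrm ia\omega}(e^{\mathrm i\omega}-1)^\nu$. Then
$$
\hat o_a(\omega,y)=d_a\,\frac{e^{-q|y|}}q,\qquad \partial_y\hat e_a(\omega,y)=d_a\operatorname{sgn}(y)\,\frac{e^{-q|y|}-e^{-\bar q|y|}}{q^2}.
$$
Insert these into (3). The absolute value of the integrand, integrated in $y$, is at most $C\prod_l(1+|\omega_l|)^{-1}$. By Young's inequality this is integrable on the plane $\omega_1+\omega_2+\omega_3=0$, so we may integrate in $y$ first.

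Summing over the three positions of $o$, we obtain $d_a(\omega_1)d_b(\omega_2)d_c(\omega_3)$ times
$$
\frac2{(q_1q_2q_3)^2}\sum_{\rm cyc}q_3\Big(\frac1{q_1+q_2+q_3}-\frac1{\bar q_1+q_2+q_3}-\frac1{q_1+\bar q_2+q_3}+\frac1{\bar q_1+\bar q_2+q_3}\Big)
$$
$$
=\frac4{(q_1q_2q_3)^2}\Big(\operatorname{Re}\sum_{\rm cyc}\frac{q_1}{q_1+\bar q_2+\bar q_3}-1\Big).
$$
By symmetry we may assume $\omega_1,\omega_2>0$. Put $x_l=|\omega_l|^{1/2}$, so that $x_3^2=x_1^2+x_2^2$. The three real parts are $x_1/(2x_3)$, $x_2/(2x_3)$ and $x_3/(x_1+x_2+x_3)$. Hence the last bracket equals $x(x-1)/(2(x+1))$, and the whole expression equals $\mathrm i\mathfrak b_0$.

Let $\hat F=\sum w_{abc}d_a(\omega_1)d_b(\omega_2)d_c(\omega_3)$. Since $\int|e^{-q|y|}/q|^2dy=\frac12|\omega|^{-3/2}$, periodization gives
$$
\ell(F)=\frac1{4\pi^2}\int_{[-\pi,\pi]^2}\hat F\,\mathrm i\mathfrak b,\qquad [F]^2=\frac6{4\pi^2}\int_{[-\pi,\pi]^2}|\hat F|^2\prod_{l=1}^3\mathfrak s(\omega_l).
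$$
The function $|\mathfrak b|\prod_l|e^{\mathrm i\omega_l}-1|$ is bounded, again by Young's inequality. Also $|e^{\mathrm i\omega}-1|^2\mathfrak s(\omega)\asymp\operatorname{dist}(\omega,2\pi\mathbb Z)^{1/2}$. Thus the integral in (4) is finite. It is positive because the term $l=0$ dominates $\mathfrak b$ as $\omega\to0$ near the diagonal.

Trigonometric polynomials are dense in $L^2$ of a finite measure. Hence the functions $\hat F$ are dense among the symmetric functions in $L^2(\prod_l\mathfrak s(\omega_l))$ that satisfy $\varphi(-\omega)=\overline{\varphi(\omega)}$. The function $-\mathrm i\mathfrak b/\prod_l\mathfrak s(\omega_l)$ is of this kind. The Cauchy–Schwarz inequality and its equality case give (4). ∎

### 5.2 Localization and preliminary bounds

Multiply $g_0,\eta,f,\psi$ by a smooth cutoff that equals one on $[-N,N]$. Modify $\sigma$ outside this interval so that it is constant near $\pm\infty$. The original and modified solutions coincide if either stays in $(-N,N)$.

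At the true parameter, this event has probability tending to one as $N\to\infty$. The modified solution depends continuously on $\theta$, in probability and in the supremum norm. So the same holds along $\theta+v/r_n$ if we let first $n\to\infty$ and then $N\to\infty$. Stable convergence, convergence in probability and the total variation statement (23) therefore carry over from the modified model to the original one.

In the modified model put $h=L(u)$ and $\phi=\Phi\circ L^{-1}$. We rename $(f/\sigma)\circ L^{-1}$ as $f$ and $\psi\circ L^{-1}$ as $\psi$. Then $V=\phi(h)$ solves
$$
V_t=P_tV_0+\int_0^tP_{t-s}\big[\mathfrak a_s\,(dW_s+f(h_s)\,ds)\big],\qquad \mathfrak a=\phi'(h). \tag{8}
$$
The functions $\gamma:=\phi''/\phi'=(g\sigma+\sigma')\circ L^{-1}$, $f$ and $\psi$ belong to $C_c^\infty$. The field $\mathfrak a$ is bounded above and away from zero.

We use standard facts about (8); see Walsh (1986) and Nualart (2006, Section 2.4). The solution is Malliavin differentiable, it is differentiable in $L^p$ with respect to smooth parameters, and these derivatives solve the linearized equations. Also
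$$
\|h(z)-h(z')\|_p\le C|z-z'|^{1/2},\qquad\text{where } |(t,y)|:=|t|^{1/2}+|y| . \tag{9}
$$
The bounds below depend on the model only through $T$, the supports and finitely many derivatives of $\gamma,f,\psi$, and finitely many moment constants of $h_0$. How many are needed does not depend on $F$.

Throughout we put
$$
\beta=\Delta^{1/4},\qquad k=\lceil n^{(1-2\alpha)/8}\rceil,\qquad \varepsilon=k^{1/4}\beta,\qquad \delta_n=k^{3/2}\sqrt m\,\beta\log n .
$$
Then $\delta_n\to0$ at a polynomial rate, $mk\sqrt\Delta\to0$, and $k^{2-\nu}\le C\beta^3$.

Suppose that each $\xi_i$ is $\mathcal F_{t_{i+l}}$-measurable and centred given $\mathcal F_{t_{i-l}\vee0}$. Orthogonality then gives
$$
\Big\|\sum_{i\le n}\xi_i\Big\|_2\le C\sqrt{nl}\,\max_i\|\xi_i\|_2 . \tag{10}
$$

Let $X_t=\int_0^tP_{t-s}\,dW_s$. For $\mathsf z=(s,y)\in\mathbb R^2$ write $\mathsf z^{ij}=(t_i+s\Delta,\,y_j+y\sqrt\Delta)$. Let $\mathsf W^{ij}$ be the noise $W$ in these coordinates, normalized to be white and completed by independent noise outside $[0,T]\times(y_j-\frac12,y_j+\frac12)$. A superscript $ij$ on a functional of $\mathsf W$ means that it is evaluated at $\mathsf W^{ij}$.

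**Lemma 5.1.** For $z=(t,x)$, $z'=(t',x')$ and $\delta=|z-z'|$,
$$
\big\|V(z')-V(z)-\mathfrak a(z)(X(z')-X(z))\big\|_p\le C\delta\big(\log(e+1/\delta)+(t\wedge t')^{-1/4}\big).
$$
Consequently, for fixed $\mathsf z_1,\mathsf z_2$ and as $i,n\to\infty$,
$$
\beta^{-1}\big(h(\mathsf z_1^{ij})-h(\mathsf z_2^{ij})\big)-\big(\mathsf X(\mathsf z_1)-\mathsf X(\mathsf z_2)\big)^{ij}\to0\quad\text{in every }L^p .
$$

*Proof.* Let $K$ be the difference of the two heat kernels. Cut the time axis at the points $t\vee t'-4^l\delta^2$, $l\ge1$. This gives $O(\log(e+1/\delta))$ slabs, indexed by $l\ge0$. Gaussian bounds for $p_t$ and its derivatives give, on slab $l$,
$$
\iint K^2\,(2^l\delta+|y-x|)\,dy\,ds\le C\delta^2,\qquad \iint|K|\,dy\,ds\le C2^l\delta^2 .
$$
In the stochastic integral over slab $l$, replace $\mathfrak a$ by its value at the point $x$ and the start of the slab. Take this value out of the integral, and then replace it by $\mathfrak a(z)$. By (9), Burkholder's inequality and Hölder's inequality, each replacement costs $C\delta$. The drift contributes at most $C\delta$ in total, and the initial value at most $C\delta(t\wedge t')^{-1/4}$.

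For the second claim, Taylor's formula gives $h(z')-h(z)=(V(z')-V(z))/\mathfrak a(z)+O(\delta)$ in $L^p$. The rescaled kernel $K$ converges to $G_{\mathsf z_1}-G_{\mathsf z_2}$ in $L^2(\mathbb R^2)$. ∎

Let $\mathcal M_R$ consist of the third chaos variables that depend only on the noise in $[-R,R]^2$. We call such variables *local*. For integers $R\le k/3$ and $M\in\mathcal M_R$, put
$$
\Sigma_n(\psi,M)=\sqrt{\frac\Delta m}\sum_{i=2k}^{n-k}\sum_{j=1}^m\psi(h(z_{i-k,j}))\,M^{ij}.
$$

**Lemma 5.2.** For large $n$, $\Sigma_n(\psi,M)$ is centred and $\|\Sigma_n(\psi,M)\|_2^2\le CR\|M\|_2^2$. For fixed local $M$,
$$
\mathbb E\,\Sigma_n(\psi,M)^2=[M]^2\,\frac\Delta m\sum_{i,j}\mathbb E\,\psi^2(h(z_{ij}))+o(1),
$$
and $\Sigma_n(\psi,M)\to[M]\big(\iint\psi^2(h)\,d\mu\,dt\big)^{1/2}\mathsf N$ stably.

*Proof.* Summands with $|i-i'|\ge2R$ are orthogonal. If $|i-i'|<2R$, both weights are measurable before either noise box starts. Boxes belonging to different sensors are disjoint. Together with (9), this proves the statements on moments.

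Decompose $M$ into its martingale increments over unit time intervals, shift each to the interval $(0,1]$, and add them. The result $M^\sharp$ is local, and $[M-M^\sharp]=0$ and $\|M^\sharp\|_2=[M]$. So we may assume $M=M^\sharp$. Then the terms $\xi_i=\sqrt{\Delta/m}\sum_j\psi(h(z_{i-k,j}))M^{ij}$ are martingale differences.

By Jacod and Shiryaev (2003, Theorem IX.7.28), stable convergence follows from three conditions, with convergence in probability:

- $\sum_i\mathbb E[\xi_i^2\mid\mathcal F_{t_i}]\to[M]^2\iint\psi^2(h)\,d\mu\,dt$;
- $\sum_i\mathbb E\xi_i^4\to0$;
- $\sum_i\mathbb E[\xi_i(N_{t_{i+1}}-N_{t_i})\mid\mathcal F_{t_i}]\to0$ for every bounded martingale $N$.

The first and third are needed on every interval $[0,t]$, and the argument is the same there. The first follows from (10) and a Riemann sum approximation. Conditional independence in $j$ gives $\mathbb E\xi_i^4\le C\Delta^2$, and hence the second.

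For the third, the Cauchy–Schwarz inequality and martingale representation allow us to take $N$ to be the integral of an elementary integrand. It then suffices to sum, over an interval of indices, the variables $\mathbb E[\xi_i\,W((t_i,t_{i+1}]\times B)\mid\mathcal F_{t_i}]$, where $B$ is a Borel set. They have norm $O(\Delta)$. They are centred given $\mathcal F_{t_{i-R}}$, because the first and third chaoses are orthogonal. By (10), their sum is $O(\sqrt\Delta)$. ∎

### 5.3 Proof of the central limit theorem

For $s\le-1$ and $0\le a\le K$ we have $|o_a(s,y)|\le C|s|^{-\nu-1/2}e^{-y^2/(C|s|)}$. So the $L^2$ norm of $o_a$ outside $[-R,R]^2$ is $O(R^{1/4-\nu})$. Let $M_{F,R}\in\mathcal M_R$ be the conditional expectation of $M_F$ given the noise in this square. Then $\|M_F-M_{F,R}\|_2\le CR^{1/4-\nu}$.

**Proposition 5.3.** For fixed $R$ and large $n$,
$$
\|T_n(\psi,F)-\Sigma_n(\psi,M_{F,R})\|_2\le C(\delta_n+1/R).
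$$

On $\mathcal M_R$ we have $[M]^2\le4R\|M\|_2^2$, so a dyadic decomposition gives $[M_F-M_{F,R}]\to0$. Theorem 3.1 therefore follows from Proposition 5.3 and Lemma 5.2. We also obtain
$$
\mathbb E\,T_n(\psi,F)\to0,\qquad \mathbb E[T_n(\psi,F)T_n(\psi,F')]=[F,F']\,\frac\Delta m\sum_{i,j}\mathbb E\,\psi^2(h(z_{ij}))+o(1). \tag{11}
$$

To prove the proposition we expand the solution. Fix $j$ and $2k\le i\le n-k$. A star denotes evaluation at $z_*=(t_*,y_j)$, where $t_*=t_{i-k}$. On the window $[t_*,t_{i+k}]$, write $O_q$ for a field whose $L^p$ norm at $(t,y)$ is at most $C_p\,\varepsilon^q(1+|y-y_j|/\varepsilon^2)^{C}$ for every $p$. The operator $\mathcal JU_t=\int_{t_*}^tP_{t-s}[U_s\,dW_s]$ maps adapted $O_q$ fields to $O_{q+1}$ fields.

Put
$$
Z=\frac{V-V_*}{\mathfrak a_*},\qquad \xi=Z_{t_*},\qquad \tilde X_t=P_{t-t_*}\xi+\mathcal J1_t .
$$
Then $Z=O_1$. Equation (8) and Taylor's formula give
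$$
Z=\tilde X+\mathcal J\big(\gamma_*Z+\tfrac12\gamma_*'Z^2\big)+O_4,\qquad h-h_*=Z-\tfrac12\gamma_*Z^2+c(h_*)Z^3+O_4 .
$$
Here and below, $c$ and $c_l$ denote bounded Lipschitz functions. Iterating, we obtain
$$
h-h_*=\tilde X+\gamma_*Q+c_1\,\mathcal J\mathcal J\tilde X+c_2\,\mathcal J(\tilde X^2)+c_3\,\tilde X\mathcal J\tilde X+c_4\,\tilde X^3+O_4, \tag{12}
$$
where $Q=\mathcal J\tilde X-\frac12\tilde X^2$ and $c_l=c_l(h_*)$.

Give the fields $\tilde X$, $\mathcal J\tilde X$, $\mathcal J\mathcal J\tilde X$ and $\mathcal J(\tilde X^2)$ the degrees $1,2,3,3$. A *monomial* $\Pi_i=\Pi_i(\xi)$ is a product of values of these fields at points $z_{i+a,j}$, with fixed offsets $a\ge0$. If its total degree is $q$, it is $O(\varepsilon^q)$ in every $L^p$. It is multiplied by $(-1)^q$ when both $\xi$ and $W$ change sign.

**Lemma 5.4.** For a monomial of odd degree $q$,
$$
\Big\|\sum_ic(h_*)\Pi_i\Big\|_2\le Cn\,\varepsilon^{q+1}\log n .
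$$

*Proof.* Suppose that two $\mathcal F_{t_*}$-measurable $O_1$ profiles differ by $\delta\,O_1$. By multilinearity, the corresponding monomials differ by $O(\delta\varepsilon^q)$.

Let $l$ run through $k,2k,4k,\dots$, up to the first value $\bar l\ge n$. Put $t^l=(t_*-l\Delta)\vee0$. Let $\xi^l(y)$ be the increment of $\int_{t^l}^{t_*}P_{t_*-s}\,dW_s$ between $y_j$ and $y$. Heat kernel bounds and Lemma 5.1 give
$$
\xi^l=O_1,\qquad \xi^l-\xi^{l/2}=(k/l)^{1/4}O_1,\qquad \xi-\xi^{\bar l}=\varepsilon\,(\log n+t_*^{-1/4})\,O_1 .
$$
Since $\sum_it_*^{-1/4}\le Cn$, we may replace $\xi$ by $\xi^{\bar l}$.

Write $\Pi_i(\xi^{\bar l})=\sum_lD_i^l$, where $D_i^k=\Pi_i(\xi^k)$ and $D_i^l=\Pi_i(\xi^l)-\Pi_i(\xi^{l/2})$ for $l>k$. The variable $D_i^l$ has norm $O((k/l)^{1/4}\varepsilon^q)$. It is an odd function of the noise after $t^l$, so it is centred given $\mathcal F_{t^l}$.

Replacing its weight $c(h_*)$ by $c(h(t^l,y_j))$ costs $C(l\Delta)^{1/4}(k/l)^{1/4}\varepsilon^q=C\varepsilon^{q+1}$ for each $i$. By (10), the remaining sum over $i$ has norm at most $C\sqrt{nl}\,(k/l)^{1/4}\varepsilon^q\le Cn\varepsilon^{q+1}$. There are $O(\log n)$ values of $l$. ∎

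*Proof of Proposition 5.3.* Call a family of summands *negligible* if, for every $j$, its sum over $i$ has $L^2$ norm $O(nk^{3/2}\beta^3\log n)$. Such a family contributes $O(\delta_n)$ to $T_n$. The summands with $i<2k$ or $i>n-k$ are negligible by (9).

For the others, insert (12) and expand $\psi$ and $\gamma$ around $h_*$. Let $\tilde Y_a=\beta^{-1}\nabla^\nu\tilde X(z_{i+a,j})$. The summand of $T_n$ equals
$$
\psi_*F(\tilde Y)+E_1+E_2+O(k^{3/2}\beta^3),
$$
where
$$
E_1=\psi_*'\,\tilde X(z_{ij})F(\tilde Y)+\psi_*\gamma_*\Big(\beta^{-1}\sum_c\partial_cF(\tilde Y)\,\nabla^\nu Q(z_{i+c,j})-\beta\,\ell(F)\Big).
$$
The term $E_2$ is a finite sum of weighted monomials of degrees $5$, $3$ and $1$, multiplied by $\beta^{-3}$, $\beta^{-1}$ and $\beta$ respectively. It is negligible by Lemma 5.4.

Let $\bar R=\lfloor k/3\rfloor$, $\bar o_a=o_a1_{[-\bar R,\bar R]^2}$ and $\bar Y_a=\mathsf W^{ij}(\bar o_a)$. On the window, the periodic and non-periodic heat kernels differ by $O(e^{-c/(k\Delta)})$. Also $\|\partial_t^\nu P_t\xi(y_j)\|_p\le Ct^{1/4-\nu}$. Hence
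$$
\|\tilde Y_a-\bar Y_a\|_p\le Ck^{1/4-\nu}. \tag{13}
$$
Since $k^{2-\nu}\le C\beta^3$, we may replace $F(\tilde Y)$ by $M_{F,\bar R}^{ij}$ at negligible cost. Likewise we may replace $\partial_cF(\tilde Y)$ by $3\sum_{a,b}w_{abc}{:}\bar Y_a\bar Y_b{:}$, where the colons denote a Wick product.

As $\|E_1\|_2\le Ck\beta$, the family $E_1-\mathbb E[E_1\mid\mathcal F_{t_*}]$ is negligible by (10). It remains to compute the conditional mean. Given $\mathcal F_{t_*}$, the variable $\tilde X(z_{ij})$ is affine in the noise, so it is orthogonal to $M^{ij}_{F,\bar R}$.

For the other term put $\mathsf P\varphi(z)=\int G_z\varphi$ and $\bar e_a=\mathsf P\bar o_a$. Two Gaussian integrations by parts give, up to an exponentially small error,
$$
\beta^{-2}\,\mathbb E\big[{:}\bar Y_a\bar Y_b{:}\;Q(z_{i+c,j})\mid\mathcal F_{t_*}\big]=\big(\mathsf P(\bar e_a\bar o_b+\bar e_b\bar o_a)-\bar e_a\bar e_b\big)(c,0).
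$$
We have $\mathsf P|o_a|\le C$ and $\mathsf P|o_a-\bar o_a|\le Ck^{1/2-\nu}$, so the bars can be removed at negligible cost. The product rule
$$
(\partial_t-\tfrac12\partial_y^2)(e_ae_b)=e_ao_b+e_bo_a-\partial_ye_a\,\partial_ye_b
$$
then turns the right-hand side into $\mathsf P(\partial_ye_a\,\partial_ye_b)(c,0)$. No boundary term appears, since $e_a\to0$ uniformly as $t\to-\infty$. Applying $\nabla^\nu$ in $c$ gives the integral in (3). So the conditional mean cancels $\beta\ell(F)$, and $E_1$ is negligible.

We have shown $\|T_n(\psi,F)-\Sigma_n(\psi,M_{F,\bar R})\|_2\le C\delta_n$. To pass from $\bar R$ to $R$, apply the first bound of Lemma 5.2 to dyadic differences. This costs at most $C\sum_{l\ge0}(2^lR)^{3/4-\nu}\le C/R$. ∎

### 5.4 Proof of Theorem 4.1

Fix $v$, and rename $(\sigma\,v^\top\eta)\circ L^{-1}\in C_c^\infty$ as $\eta$. We study (8) with $\gamma+\lambda\eta$ in place of $\gamma$, for $0\le\lambda\le1/r_n$. All bounds are uniform in $\lambda$, which we mostly suppress. Let $\mathbb Y=(h(z_{ij}))$ be the data and $\mathcal S$ the set of sampling points.

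Define
$$
\mathcal PU_t=\int_0^tP_{t-s}U_s\,ds,\qquad \mathcal NU_t=\int_0^tP_{t-s}\big[U_s\big(\gamma(h_s)\,dW_s+(\gamma f+f')(h_s)\,ds\big)\big].
$$
Let $H$ be predictable, with an $L^2([0,T]\times\mathbb T)$ norm that has all moments. We write $\delta(H)$ for its Itô integral. Multiply the equation for the Malliavin derivative $DV$ by $H$ and use the stochastic Fubini theorem. This shows that $\Theta_H=\mathfrak a\,\langle Dh,H\rangle$ is the unique $L^2$-bounded solution of
$$
\Theta_H=\mathcal P(\mathfrak aH)+\mathcal N\Theta_H . \tag{14}
$$

Next let $\chi=\partial_\lambda\phi$, so that $\chi'(x)=\phi'(x)\int_0^x\eta$. Differentiating (8) shows that $\Xi=\mathfrak a\,\partial_\lambda h$ solves $\Xi=A_{0,\cdot}+\mathcal N\Xi$, where
$$
A_{r,t}=P_{t-r}\chi(h_r)-\chi(h_t)+\int_r^tP_{t-s}\big[\chi'(h_s)(dW_s+f(h_s)\,ds)\big]. \tag{15}
$$
Both $\Theta_H$ and $\Xi$ are continuous in $L^2(\Omega)$. Clearly $A_{r,t}=A_{s,t}+P_{t-s}A_{r,s}$ for $r\le s\le t$.

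By (8), the right-hand side of (15) vanishes if $\chi$ is replaced by $\phi$ or by a constant. In $A_{r,t}(x)$ we may therefore replace $\chi$ by
$$
\chi_\circ(w)=\int_{h_\circ}^w\phi'(w')\int_{h_\circ}^{w'}\eta\ dw',\qquad h_\circ=h_r(x).
$$
This function vanishes to second order at $h_\circ$. So (9) and Burkholder's inequality give
$$
\|A_{r,t}(x)\|_p\le C(t-r)^{1/2}. \tag{16}
$$
The noise moves the solution by $(t-r)^{1/4}$ over the same interval. The smaller order in (16) is what allows an adapted control of finite cost.

**The feedback.** For $t_{i-1}<t\le t_i$ put
$$
\rho(t,x)^2=t_i-t+\min_j|x-y_j|^2,\qquad \kappa=16/\rho^2 .
$$
Then $\iint\rho^{-2}\le2\pi nm\sqrt\Delta=2\pi Tr_n^2$.

Fix $z=(t,x)\notin\mathcal S$. Let $B$ be an auxiliary Brownian motion, with expectation $\mathbf E$. Kill it at rate $\kappa(t-s,x+B_s)$ at time $s$. Let $\zeta$ be the killing time, with $\zeta=t$ if it survives until $t$.

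Put $R_s=\rho(z)^2+s+B_s^2$. Then $\rho(t-s,x+B_s)^2\le2R_s$, so the killing rate is at least $8/R_s$. The drift of $R_s^2$ is $4R_s+4B_s^2\le8R_s$. By Itô's formula,
$$
\mathbf E[R_s^2;\ \zeta>s]\le\rho(z)^4 . \tag{17}
$$

Let $P^\kappa_{r,t}\varphi(x)=\mathbf E[\varphi(x+B_{t-r});\zeta>t-r]$. Define $\mathcal P^\kappa$ and $\mathcal N^\kappa$ with these operators in place of $P_{t-r}$. Their kernels lie between $0$ and $p_{t-r}$. Off $\mathcal S$ we have $\mathcal P\kappa<\infty$, and Duhamel's formula gives
$$
\mathcal P^\kappa=\mathcal P-\mathcal P\kappa\mathcal P^\kappa,\qquad \mathcal N^\kappa=\mathcal N-\mathcal P\kappa\mathcal N^\kappa . \tag{18}
$$

**Lemma 5.5.** Let either $w=1$ and $J=[0,T]$, or let $w(y)=e^{-|y-y_j|/\sqrt\Delta}$ and let $J$ be a time interval of length $O(\Delta)$. Let $U^0$ be predictable and vanish before $J$, with $\|U^0\|_p\le\rho w$ on $J$ for some $p\ge2$. Then, on $J$:

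1. $\|\mathcal N^\kappa U^0\|_p\le C|J|^{1/4}\rho w$ and $\|\mathcal N^\kappa U^0\|_p\le C\rho^{3/2}$;
2. the equation $U=U^0+\mathcal N^\kappa U$ has a predictable solution with $\|U\|_p\le C\rho w$.

*Proof.* Burkholder's inequality and $p_t\le Ct^{-1/2}$ give
$$
\|\mathcal N^\kappa U(t,x)\|_p^2\le C\int_0^t(t-r)^{-1/2}P^\kappa_{r,t}\big(\|U_r\|_p^2\big)(x)\,dr .
$$
By (17), $P^\kappa_{r,t}\rho_r^2\le2\rho_t^4/(\rho_t^2+t-r)$. This gives the bound $C\rho^{3/2}$.

Also $P^\kappa_{r,t}\rho_r^4\le4\rho_t^4$, and $P_{t-r}w^4\le Cw^4$ on $J$. By the Cauchy–Schwarz inequality, $P^\kappa_{r,t}(\rho_r^2w^2)\le C\rho_t^2w^2$. Thus $N_U(t)=\sup_x\|U(t,x)\|_p^2/(\rho w)^2$ satisfies
$$
N_{\mathcal N^\kappa U}(t)\le C\int_0^t(t-r)^{-1/2}N_U(r)\,dr .
$$
This proves the other bound, and shows that the Neumann series for $U$ converges. ∎

**Proposition 5.6.** There is a predictable field $H$ with $\|H(z)\|_p\le C_p/\rho(z)$ such that $\partial_\lambda h=\langle Dh,H\rangle$ on $\mathcal S$.

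*Proof.* Put $A^\kappa=A_{0,\cdot}-\mathcal P^\kappa(\kappa A_{0,\cdot})$. Explicitly,
$$
A^\kappa(z)=A_{0,t}(x)-\mathbf E\,A_{0,t-\zeta}(x+B_\zeta).
$$
Let $s_l=((2^l-1)\rho(z)^2)\wedge t$ and $r_l=t-s_{l+1}$. For $s\in[s_l,s_{l+1}]$ we have
$$
A_{0,t-s}(x+B_s)=A_{r_l,t-s}(x+B_s)+P_{t-s-r_l}A_{0,r_l}(x+B_s).
$$
The last term is a closed martingale under $\mathbf E$. Optional stopping, with $\zeta_l=\zeta\wedge s_{l+1}$, gives
$$
A^\kappa(z)=\sum_{l\ge0}\mathbf E\Big[A_{r_l,t-s_l}(x+B_{s_l})-A_{r_l,t-\zeta_l}(x+B_{\zeta_l});\ \zeta>s_l\Big]. \tag{19}
$$
By (17), the event $\{\zeta>s_l\}$ has probability at most $4^{-l}$. By (16), the $l$-th term has norm at most $C2^{-3l/2}\rho(z)$. Hence $\|A^\kappa\|_p\le C\rho$.

Let $U=A^\kappa+\mathcal N^\kappa U$ be given by Lemma 5.5, and put $H=\kappa U/\mathfrak a$. By (18),
$$
U=A_{0,\cdot}-\mathcal P(\mathfrak aH)+\mathcal NU\quad\text{off }\mathcal S .
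$$
The field $\Xi-\Theta_H$ solves the same equation, so it equals $U$ off $\mathcal S$. Since $\|U\|_2\le C\rho$, continuity in the space variable shows that $\Xi=\Theta_H$ on $\mathcal S$. At time zero both fields vanish. ∎

For $\Psi\in C_b^1$ it follows that
$$
\partial_\lambda\mathbb E\Psi(\mathbb Y)=\mathbb E\langle D\Psi(\mathbb Y),H\rangle=\mathbb E[\Psi(\mathbb Y)\,\delta(H)].
$$
For $\lambda=s/r_n$, let $\mathbb E_s$ denote expectation under the law of the data, and put $S_{n,s}=r_n^{-1}\mathbb E[\delta(H)\mid\mathbb Y]$. Then
$$
\mathbb E_{s_2}\Psi-\mathbb E_{s_1}\Psi=\int_{s_1}^{s_2}\mathbb E_s[\Psi S_{n,s}]\,ds . \tag{20}
$$
By a monotone class argument and truncation, (20) holds for all measurable $\Psi$ with $\sup_s\mathbb E_s\Psi^2<\infty$.

**Lemma 5.7.** There are local variables $M_R$, which do not depend on the model, such that
$$
\limsup_n\sup_\lambda\|r_n^{-1}\delta(H)-\Sigma_n(\eta,M_R)\|_2\le\sqrt T\,\|\eta\|_\infty\,c_R,
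$$
where the numbers $c_R$ are universal and tend to zero.

*Proof.* On the line, define
$$
\begin{aligned}\mathsf A_{r,t}(x)={}&\tfrac12\int\mathsf p_{t-r}(x-y)(\mathsf X_r(y)-\mathsf X_r(x))^2dy-\tfrac12(\mathsf X_t(x)-\mathsf X_r(x))^2\\&+\int_r^t\!\!\int\mathsf p_{t-s}(x-y)(\mathsf X_s(y)-\mathsf X_r(x))\,\mathsf W(ds,dy).\end{aligned}
$$
The means of the first two terms cancel, so $\mathsf A$ lies in the second chaos.

Define $\mathsf H$ on $(0,1)\times\mathbb R$ as $\kappa$ times the series (19). Here we use $\mathsf A$, the sampling set $\mathbb Z\times\{0\}$, and no truncation at time zero. The field $\mathsf H$ is predictable and lies in the second chaos. It satisfies $\|\mathsf H(t,y)\|_2^2\le C/(1-t+y^2)$, and this bound is integrable.

Let $i,n\to\infty$, with arbitrary $j$ and $\lambda$. We have $\chi_\circ''(h_\circ)=(\eta\phi')(h_\circ)$, and $\chi_\circ'''$ is bounded. Taylor's formula, Lemma 5.1 and dominated convergence therefore show that, in the rescaled coordinates and at fixed arguments,
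$$
\beta^{-2}A-(\eta\phi')(h(z_{ij}))\,\mathsf A^{ij}\to0\quad\text{in }L^2 .
$$
For large $n$, the rescaled $\kappa$ agrees with its counterpart on the line on any given bounded set. So the convergence passes to each term of (19), and the geometric bound on these terms allows us to sum. By Lemma 5.5, $\kappa\mathcal N^\kappa U=O(\rho^{-1/2})$, which vanishes after multiplication by $\beta^2$. Consequently, for each $\mathsf z\in(0,1)\times\mathbb R$,
$$
\beta^2H(\mathsf z^{ij})-\eta(h(z_{i-k,j}))\,\mathsf H^{ij}(\mathsf z)\to0\quad\text{in }L^2 .
$$

Partition $(0,T]\times\mathbb T$ into cells, each a product of $(t_i,t_{i+1}]$ and the set of points nearest to $y_j$. On each cell the squared norm of the last difference is dominated by $C/(1-t+y^2)$. Hence its integral, averaged over all cells, tends to zero. The $O(km)$ cells omitted from $\Sigma_n$ form a vanishing fraction.

Let $\mathsf H_R$ be $1_{\{|y|\le R\}}$ times the conditional expectation of $\mathsf H$ given the noise in $[-R,R]^2$. Put $M_R=\int_0^1\!\int\mathsf H_R\,d\mathsf W\in\mathcal M_R$. Itô's isometry gives the claim with $c_R^2=\mathbb E\int_0^1\!\int(\mathsf H-\mathsf H_R)^2$. ∎

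**Directions that the sensors do not see.** Let
$$
\mathcal K=\big\{(\partial_t-\tfrac12\partial_y^2)\mathsf v:\ \mathsf v\in C_c^\infty(\mathbb R^2),\ \mathsf v=0\text{ on }\mathbb Z\times\{0\}\big\}.
$$
Let $\mathcal M^\perp$ be the span of the variables ${:}\mathsf W(\varphi)\mathsf W(\varphi_1)\mathsf W(\varphi_2){:}$, where $\varphi\in\mathcal K$ and $\varphi_1,\varphi_2\in L^2$ have compact support.

**Lemma 5.8.** For $M\in\mathcal M^\perp$ we have $\sup_\lambda\|\mathbb E[\Sigma_n(\eta,M)\mid\mathbb Y]\|_2\to0$.

*Proof.* Take $M$ to be one such product, with $\varphi=(\partial_t-\frac12\partial_y^2)\mathsf v$. Choose an integer $R$ such that all supports lie in $(1-R,R-1)^2$.

Fix $i,j$. Transfer the functions to the torus by $\bar{\mathsf v}(\mathsf z^{ij})=\beta\mathsf v(\mathsf z)$ and $\bar\varphi(\mathsf z^{ij})=\beta^{-3}\varphi(\mathsf z)$, so that $\mathcal P\bar\varphi=\bar{\mathsf v}$. With $E={:}\mathsf W^{ij}(\varphi_1)\mathsf W^{ij}(\varphi_2){:}$ we have
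$$
M^{ij}=E\,\delta(\bar\varphi)-\langle DE,\bar\varphi\rangle .
$$

Since $\mathsf v$ vanishes on $\mathbb Z\times\{0\}$, we have $|\bar{\mathsf v}|\le C\beta^{-1}\rho w$, where $w$ is the exponential weight of Lemma 5.5. Put $\mathfrak a_\circ=\mathfrak a(z_{i-R,j})$. On $[t_{i-R},t_{i+R}]$ that lemma provides a solution of
$$
U=\mathcal N^\kappa(\mathfrak a_\circ\bar{\mathsf v}+U),\qquad \|U\|_p\le C\rho w .
$$
Let $\omega(t)$ equal one until $t_{i+R-1}$, decrease linearly to zero at $t_{i+R}$, and vanish afterwards. Define the predictable field
$$
\tilde\varphi=\mathfrak a^{-1}\big(\mathfrak a_\circ\bar\varphi+(\omega'-\kappa\omega)U\big).
$$
By (18) and the product rule in time, $\mathfrak a_\circ\bar{\mathsf v}+\omega U$ solves (14) with $H=\tilde\varphi$. It follows, as in Proposition 5.6, that $\Theta_{\tilde\varphi}=0$ on $\mathcal S$.

We have $\|(\omega'-\kappa\omega)U\|_p\le C(\rho/\Delta+1/\rho)w$. The square of this bound has integral $O(\beta^2)$ over the window. Together with (9), this shows that the $L^2([0,T]\times\mathbb T)$ norm of $\tilde\varphi-\bar\varphi$ is $O(\beta)$ in every $L^p(\Omega)$. Hence
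$$
\tilde M^{ij}=E\,\delta(\tilde\varphi)-\langle DE,\tilde\varphi\rangle\qquad\text{satisfies}\qquad\|\tilde M^{ij}-M^{ij}\|_2\le C\beta .
$$

For $\Psi\in C_b^1$ and bounded $\mathcal F_{t_{i-R}}$-measurable $Z$, duality gives
$$
\mathbb E[\Psi(\mathbb Y)\,Z\,\tilde M^{ij}]=\mathbb E[Z\,E\,\langle D\Psi(\mathbb Y),\tilde\varphi\rangle]=0 .
$$
So if $M^{ij}$ is replaced by $\tilde M^{ij}$ in $\Sigma_n$, the conditional expectation given $\mathbb Y$ is exactly zero. Taking $\Psi=1$ shows that (10) applies to the weighted differences $\tilde M^{ij}-M^{ij}$. The replacement therefore costs at most $C\sqrt{\Delta/m}\;m\sqrt n\,\beta\le C\sqrt m\,\beta\to0$. ∎

**Lemma 5.9.** For every local $M$ and every $\epsilon>0$, there are a cubic form $F$ and $M'\in\mathcal M^\perp$ with $[M-M_F-M']\le\epsilon$.

*Proof.* Let $\mathcal O$ be the span of the $o_a$, $a\in\mathbb Z$. We first show that $\mathcal O+\mathcal K$ is dense in $L^2(\mathbb R^2)$.

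Let $\varphi\perp\mathcal K$. Any $\mathsf v\in C_c^\infty$ can be made to vanish on $\mathbb Z\times\{0\}$ by subtracting multiples of disjoint translates of a fixed bump. Hence
$$
\langle\varphi,(\partial_t-\tfrac12\partial_y^2)\mathsf v\rangle=\sum_lc_l\,\mathsf v(l,0)
$$
for some $c\in\ell^2(\mathbb Z)$. The space-time Fourier transform of $\varphi$ is thus $\hat c(\omega)/(\mathrm i\omega+x^2/2)$, where $x$ is the spatial frequency, and $\|\varphi\|^2=\frac1{2\pi}\int_{-\pi}^\pi|\hat c|^2\mathfrak s$. The function $o_a$ corresponds to $\hat c=d_a$. The $d_a$ span a dense subspace of $L^2(\mathfrak s)$, because $|e^{\mathrm i\omega}-1|^{2\nu}\mathfrak s$ is integrable. So $\varphi\in\overline{\mathcal O}$.

Now let $\varphi_1,\varphi_2,\varphi_3$ be sums of elements of $\mathcal O$ and compactly supported $L^2$ functions. The square $[M]^2$ is the limit of $N^{-1}\|\sum_{l=1}^N\tau_lM\|_2^2$, and symmetrization of kernels is a contraction. Therefore
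$$
\big[{:}\mathsf W(\varphi_1)\mathsf W(\varphi_2)\mathsf W(\varphi_3){:}\big]^2\le6\,\|\varphi_2\|^2\|\varphi_3\|^2\sum_l|\langle\varphi_1,\tau_l\varphi_1\rangle|<\infty .
$$
So the product is continuous in each factor separately, from $L^2$ to the seminorm $[\,\cdot\,]$.

Since $[M]^2\le4R\|M\|_2^2$ on $\mathcal M_R$, we may assume that $M$ is such a product. Approximate its factors one after another by elements of $\mathcal O+\mathcal K$, and expand. In each term with a factor in $\mathcal K$, approximate the other two factors by compactly supported functions. The remaining term has all its factors in $\mathcal O$, so it equals $\tau_lM_F$ for some $l$ and $F$. Finally, $[\tau_lM_F-M_F]=0$. ∎

*Proof of Theorem 4.1.* Let $T_{n,s}(F)$ be the statistic $T_n(\eta,F)$ centred with $\gamma+s\eta/r_n$. In the present notation, $\Gamma_n=\frac\Delta m\sum_{i,j}\eta^2(h(z_{ij}))$ is bounded, and
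$$
T_{n,s}(F)=T_{n,0}(F)-s\,\ell(F)\,\Gamma_n .
$$
The norms below are taken under $\mathbb E_s$, and $s$ ranges over $[0,1]$.

*Step 1: The score is close to a cubic statistic.* Given $\epsilon>0$, choose $R$ with $c_R\le\epsilon$. Apply Lemma 5.9 to $M_R$, and call the resulting form $F^\epsilon$. It does not depend on the model.

For large $R'$, the variable $M_R-M_{F^\epsilon,R'}-M'$ is local and has seminorm at most $2\epsilon$. Apply Lemma 5.2 to this variable, Lemma 5.8 to $M'$, and Proposition 5.3 to $M_{F^\epsilon,R'}$. Since $T_{n,s}(F^\epsilon)$ is a function of the data, Lemma 5.7 yields
$$
\limsup_n\sup_s\|S_{n,s}-T_{n,s}(F^\epsilon)\|_2\le C\epsilon . \tag{21}
$$

*Step 2: Identification of the form.* Apply (20) on $[0,1]$ to $\Psi=T_{n,0}(F)$, for an arbitrary cubic form $F$. By (11), the left-hand side tends to $\ell(F)\,\mathbb E\Gamma$.

On the right-hand side write $\Psi=T_{n,s}(F)+s\ell(F)\Gamma_n$. Since $\partial_\lambda h$ is bounded in $L^2$, we have $\mathbb E_s[\Gamma_nS_{n,s}]=r_n^{-1}\partial_\lambda\mathbb E\Gamma_n=O(1/r_n)$. So (11) and (21) give
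$$
\big|\ell(F)-[F^\epsilon,F]\big|\;\mathbb E\Gamma\le C\epsilon\,[F].
$$
Use this in one fixed model with $\mathbb E\Gamma>0$, for instance $\gamma=f=h_0=0$ and $\eta(0)\ne0$. It follows that $[F^\epsilon-F_*]\le C\epsilon$. By (11) and (21), in every model,
$$
\lim_{K\to\infty}\limsup_n\sup_s\|S_{n,s}-T_{n,s}(F_K)\|_2=0 . \tag{22}
$$

*Step 3: Choice of $K_n$.* Let $\mathcal C_N$ be the class of localized models and weights for which $1/T$ and the quantities listed after (9) are bounded by $N$. The error terms in (11) are uniform on $\mathcal C_N$.

By a diagonal argument, we can let $K_n\to\infty$ so slowly that, for large $n$ and all $K,N\le K_n$,
$$
\sup_{\mathcal C_N}\|T_n(\psi,F_{K_n})-T_n(\psi,F_K)\|_2\le N^{3/2}\,[F_{K_n}-F_K]+1/K_n .
$$
We also arrange that $K_n$ and the sum of the absolute coefficients of $F_{K_n}$ are $O(\log n)$.

Theorem 3.1 and linearity in $\psi$ now give the stable convergence of $(\Lambda_n,\Gamma_n)$. Write $\Lambda=T_{n,0}(F_{K_n})$ and $J=\mathcal I_{K_n}\Gamma_n$. By (22),
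$$
\sup_s\|S_{n,s}-\Lambda+sJ\|_2\to0 .
$$

*Step 4: Integration of the score.* Fix $c>0$ and a measurable function $\Psi$ of the data with $|\Psi|\le1$. Put
$$
\Psi_s=\Psi\,1_{\{|\Lambda|\le c\}}\exp\big((1-s)\Lambda-\tfrac12(1-s^2)J\big).
$$
These functions are uniformly bounded, and $\partial_s\Psi_s=(sJ-\Lambda)\Psi_s$. By (20) and Fubini's theorem,
$$
\mathbb E_1\Psi_1-\mathbb E_0\Psi_0=\int_0^1\mathbb E_s\big[\Psi_s\,(S_{n,s}-\Lambda+sJ)\big]\,ds\to0,
$$
uniformly in $\Psi$. In other words,
$$
\big\|1_{\{|\Lambda|\le c\}}\big(\mathbb P^n_{\theta+v/r_n}-e^{\Lambda-J/2}\,\mathbb P^n_\theta\big)\big\|_{TV}\to0 . \tag{23}
$$
Under $\mathbb P^n_\theta$ the sequence $\Lambda$ is tight, and $\mathcal I_{K_n}\to\mathcal I$. So (23) gives the expansion of the log-likelihood ratio. The expansion of the estimator follows from (6). ∎

### 5.5 Proof of Theorem 4.2

After the time change we are in the setting of Section 5.2. Put $\varkappa=s_n/\hat s_n$. Then $\varkappa^{-2}$ is the average of the numbers $Y_{ij}^2/\varrho_0$.

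By (12) and (13), $Y_{ij}^2-\varrho_0$ is the sum of three terms: the Wick square ${:}\bar Y_0^2{:}$, weighted monomials of degree three multiplied by $\beta^{-2}$, and a remainder $O(k\beta^2)$. Apply (10) to the first and Lemma 5.4 to the second. This gives
$$
\varkappa^{-2}-1=O_{\mathbb P}(k\beta^2\log n),\qquad\text{and hence}\qquad r_n(\varkappa-1)=O_{\mathbb P}(\delta_n).
$$

Let $F=F_{K_n}$, and let $F^{\rm lin}$ be its linear part. Using $\hat s_n$ in place of $s_n$ amounts to replacing the response $F(Y)$ in (5) by
$$
\varkappa F(\varkappa Y)=\varkappa^4F(Y)+(\varkappa^2-\varkappa^4)F^{\rm lin}(Y).
$$
Let $\psi$ be a component of the regressor. Theorem 4.1 gives $\sqrt{\Delta/m}\sum_{i,j}\psi(h(z_{ij}))F_{ij}=O_{\mathbb P}(r_n)$.

Since $\nu\ge2$, summation by parts and (9) give $\|\sum_i\psi(h(z_{ij}))Y_{i+a,j}\|_2\le Cn\beta$, uniformly in $a$ and $j$. So the corresponding normalized sum with $F^{\rm lin}$ is $O_{\mathbb P}(r_n\log n)$.

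It follows that $r_n(\tilde\theta_n-\hat\theta_n(F_{K_n}))=O_{\mathbb P}(\delta_n\log n)=o_{\mathbb P}(1)$. Theorem 4.1 completes the proof. ∎
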